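# Joint Set Determination by Covariate Adjustment Is NP-Hard for Two Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

With latent confounders, observational data generally determine only a partial ancestral graph, so the effect of a treatment is reported as a set of possible values. Wang, Tao and Zhou (2024) showed that, once the marks at the treatment are fixed, a candidate adjustment set for one outcome can be tested in polynomial time. We show that this result cannot be extended to two outcomes unless P = NP. In our construction each outcome has only two possible adjustments, namely using or omitting a single covariate. Yet it is NP-complete to decide whether the two outcomes can need different adjustments in the same causal graph. Consequently, in linear Gaussian models, it is coNP-complete to decide whether the first effect exceeds the second in all graphs where both are identified by adjustment. We also give an algorithm that finds the jointly possible adjustments for $k$ outcomes among $d$ variables in time $2^{O(kd)}$. Under the exponential time hypothesis, this is optimal for two outcomes up to the constant in the exponent, even for testing one pair. Selection bias is assumed absent throughout.

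## 1 Introduction

Many decisions rest on comparing causal effects, such as the benefit of a treatment against its side effect. Estimating these effects requires knowledge of the causal graph (Pearl, 2009). When latent confounders may exist, conditional independences identify only a Markov equivalence class (MEC) of *maximal ancestral graphs (MAGs)*, represented by a *partial ancestral graph (PAG)* (Richardson & Spirtes, 2002; Zhang, 2008). Different members of the class can give different effects.

*Set determination* responds by reporting every effect that covariate adjustment identifies in some member of the class. Maathuis et al. (2009) solved this task without latent variables, and Malinsky & Spirtes (2016) handled latent confounders by enumerating MAGs. Wang et al. (2023a) instead fixed the marks at the treatment and tested each candidate adjustment set by an exponential search over *block sets*. Wang et al. (2024) then removed that search with their orientation rule $\mathcal R_{12}$, which makes each test polynomial.

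These methods treat one outcome at a time. To compare two effects, we also need to know which values can occur *in the same graph*. Without latent variables this costs nothing extra, since the parents of the treatment serve as an adjustment set for all its descendants at once. With latent variables, two outcomes may need different adjustment sets even when all marks at the treatment are known. It is therefore natural to ask whether the rule-based test extends to pairs of outcomes.

In this paper, we answer negatively, assuming P ≠ NP. We construct graphs in which the marks at the treatment are fixed and each of two outcomes has two possible adjustments, $\emptyset$ and $\{A\}$. Either all four combinations are possible, or the two outcomes always need the same adjustment. Distinguishing these cases is NP-hard, and cannot be done in time $2^{o(d)}$ on $d$ variables under the exponential time hypothesis (ETH). Hence the exponential cost that $\mathcal R_{12}$ removes for one outcome returns for two. Conversely, we show that time $2^{O(d)}$ suffices, whereas listing MAGs (Wang et al., 2025) can take $2^{\Theta(d^2)}$ steps.

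The closest lower bound is due to Wang & Zhou (2026). They proved that it is NP-hard to decide whether two arrowheads, at two different vertices, can occur together in a MAG of the class. Like them, we reduce from hypergraph two-coloring, split each hyperedge into overlapping pairs, and use the configuration behind $\mathcal R_{12}$ as a gadget. The source of hardness is different. The marks that our query prescribes all lie at the single vertex $A$, where consistency is decidable in polynomial time (Wang et al., 2025), and in our instances they are always consistent. The difficulty is to keep both effects identifiable by adjustment.

In summary, we make two contributions. Firstly, we prove that the polynomial-time test for set determination stops at one outcome unless P = NP. Secondly, we give an algorithm for several outcomes, which matches the ETH lower bound for two. All proofs are in the appendix.

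## 2 Preliminary

We assume no selection bias, so MAGs have only directed and bi-directed edges. The symbol $*$ stands for any mark, and $\mathrm{Anc}$ and $\mathrm{De}$ denote ancestors and descendants, including the vertex itself. On a *collider path*, every interior vertex has arrowheads on both of its edges. A single edge counts as a collider path. A path is *possible directed* if no edge has an arrowhead at its earlier end or a tail at its later end. A *back-door path* from $X$ is a path with an arrowhead at $X$.

Let $X$ be the treatment. A *maximal local MAG* $\mathbb M$ is obtained from a PAG $\mathcal P$ by fixing all marks at $X$ as in some member of the MEC, and then adding all implied marks (Wang et al., 2023a;b). The MAGs *consistent with* $\mathbb M$ are the members of the MEC with those marks at $X$. All members are consistent with $\mathcal P$.

A set $\mathbf Z$ is an *adjustment set* for $Y$ in a DAG if $P(y\mid do(x))=\int P(y\mid x,\mathbf z)P(\mathbf z)\,d\mathbf z$ in every compatible model. Following Wang et al. (2024), $\mathbf Z$ is an adjustment set *in a MAG* if it is one in some DAG represented by that MAG.

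**Definition 1 (Adjustable outcome).** Let $\mathcal M$ be a MAG with $X\in\mathrm{Anc}(Y,\mathcal M)$, where $Y\ne X$. Denote by $\mathbf W(Y,\mathcal M)$ the set of vertices $V\neq X$ joined to $X$ by a collider path that has an arrowhead at $X$ and lies in $\mathrm{Anc}(Y,\mathcal M)$. We call $Y$ *adjustable* in $\mathcal M$ if, in addition, $\mathbf W(Y,\mathcal M)$ contains no descendant of $X$.

The set $\mathbf W(Y,\mathcal M)$ is the D-SEP set of $(X,Y)$ after the edges out of $X$ are deleted. When $X\in\mathrm{Anc}(Y,\mathcal M)$, an adjustment set exists in $\mathcal M$ if and only if $Y$ is adjustable, and then $\mathbf W(Y,\mathcal M)$ gives the effect (Wang et al., 2023a; see Prop. 5 of Wang et al., 2024).

**Definition 2 (Joint set).** Let $H$ be a PAG or a maximal local MAG. The *joint set* $\mathcal J(H;Y_1,\dots,Y_k)$ consists of the tuples
$$\big(\mathbf W(Y_1,\mathcal M),\dots,\mathbf W(Y_k,\mathcal M)\big),$$
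where $\mathcal M$ ranges over the MAGs consistent with $H$ in which all of $Y_1,\dots,Y_k$ are adjustable.

The sets in one tuple are valid simultaneously in a single DAG (Lemma 1). As in earlier work on set determination, graphs in which an effect is not identified by adjustment contribute nothing. The published results that we use are stated in Appendix A.

## 3 Proposed Construction

In this section, we encode a hypergraph in a MEC. Let $\mathcal E$ consist of $m$ hyperedges of size two or three on $[n]=\{1,\dots,n\}$. Write each hyperedge as $e=(a,b,c)$ with $a\ne b\ne c$, taking $c=a$ when it has size two. A coloring $\chi:[n]\to\{1,2\}$ is *proper* if no hyperedge is monochromatic.

Our basic component has the shape of the example with which Wang et al. (2024) illustrate $\mathcal R_{12}$.

**Definition 3 (Gate).** A *gate* $(O;C,C')$ with *owner* $O$ and distinct *inputs* $C,C'$ consists of two new vertices $D,E$ and the edges
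$$O\to D,\qquad O\to E,\qquad D\to E,\qquad D\to C,\qquad E\to C'.$$

Intuitively, the path $\langle C,D,E,C'\rangle$ cannot acquire a collider within the MEC. The owner must therefore be an ancestor of an input, but the gate leaves open which one.

**Definition 4 (The graph $\mathcal M_0$).** The *core vertices* lie on four levels:
$$\begin{aligned}
\mathbf L_3&=\{X,A\}, &\mathbf L_2&=\{K_1,K_2\}\cup\{B_e:e\in\mathcal E\},\\
\mathbf L_1&=\{V_a,\bar V_a:a\in[n]\}, &\mathbf L_0&=\{Y_1,Y_2\}.
\end{aligned}$$
The edges and the remaining *auxiliary vertices* are as follows.

1. Any two core vertices on the same level are joined by $\leftrightarrow$. Every core vertex is a parent of all core vertices on lower levels.
2. There is a gate $(V;Y_1,Y_2)$ for every $V\in\mathbf L_1$.
3. There are gates $(K_1;V_a,\bar V_a)$ and $(K_2;V_a,\bar V_a)$ for every $a\in[n]$.
4. There are gates $(B_e;V_a,V_b)$ and $(B_e;\bar V_b,\bar V_c)$ for every $e=(a,b,c)$.
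5. In every gate with owner in $\mathbf L_2$, both $D$ and $E$ are also parents of $Y_1$ and $Y_2$.
6. For $j=1,2$, there is an *anchor* $K_j\to P_j\to Q_j\to Y_j$ with new vertices $P_j,Q_j$.

The graph has $d=10n+5m+10$ vertices. Next, we describe a family of graphs equivalent to it.

**Definition 5 (Legal labeling).** A *labeling* $\lambda$ assigns $1$ or $2$ to every vertex except $X$. It is *legal* if it is constant on each anchor and every gate satisfies
$$\lambda(O)=\lambda(D)=\lambda(E)\in\{\lambda(C),\lambda(C')\}.$$
The graph $\mathcal M_\lambda$ is obtained from $\mathcal M_0$ in two steps. Every directed edge whose ends carry different labels becomes bi-directed, while the edges at $X$ are kept. Then $D\to E$ is reversed in every gate with $\lambda(O)\ne\lambda(C')$.

A constant labeling is legal and gives $\mathcal M_0$.

**Proposition 1.** *For every legal $\lambda$, the graph $\mathcal M_\lambda$ is a MAG Markov equivalent to $\mathcal M_0$. Every $Y\in\mathbf L_0\cup\mathbf L_1$ is adjustable in $\mathcal M_\lambda$, with $\mathbf W(Y,\mathcal M_\lambda)=\{A\}$ if $\lambda(Y)=\lambda(A)$, and $\mathbf W(Y,\mathcal M_\lambda)=\emptyset$ otherwise.*

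Let $\mathcal P_{\mathcal E}$ be the PAG of $\mathcal M_0$, and let $\mathbb M_{\mathcal E}$ be the maximal local MAG given by the marks of $\mathcal M_0$ at $X$. Both are computable in polynomial time, and every $\mathcal M_\lambda$ with $\lambda$ legal is consistent with both. The MEC contains other MAGs as well, which the next result constrains.

**Proposition 2.** *Let $\mathcal M$ be consistent with $\mathcal P_{\mathcal E}$, and suppose $X*\!\!\to U$ in $\mathcal M$ for every $U\in\mathbf L_1\cup\mathbf L_2$. Then $O\in\mathrm{Anc}(\{C,C'\},\mathcal M)$ for every gate $(O;C,C')$, and $K_j\in\mathrm{Anc}(Y_j,\mathcal M)$ for $j=1,2$.*

In particular, Prop. 2 applies to every MAG consistent with $\mathbb M_{\mathcal E}$.

## 4 Application on Set Determination

We recall the guarantee for one outcome in Sec. 4.1, derive the lower bounds in Sec. 4.2, and present the matching algorithm in Sec. 4.3.

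### 4.1 Revisiting the Test for One Outcome

Given $\mathbb M$, $Y$ and a candidate set, the test of Wang et al. (2024, Alg. 2, Thms. 2 and 3) runs in polynomial time and has two properties:

- **(T1)** It accepts every member of $\mathcal J(\mathbb M;Y)$.
- **(T2)** Whatever it accepts is an adjustment set in some MAG consistent with $\mathbb M$.

A *pair test* is the analogue for two outcomes. It must accept every member of $\mathcal J(\mathbb M;Y_1,Y_2)$. It may accept $(\mathbf W_1,\mathbf W_2)$ only if, in one MAG consistent with $\mathbb M$, each $\mathbf W_j$ is an adjustment set for $Y_j$.

### 4.2 Lower Bounds for Two Outcomes

Suppose that in $\mathbb M_{\mathcal E}$ we adjust for $A$ when estimating the effect on $Y_2$, but not the effect on $Y_1$. Then $A$ cannot be an ancestor of $Y_1$. Any common ancestor $U\in\mathbf L_1\cup\mathbf L_2$ of the outcomes would lie on the path $X\leftrightarrow A\leftrightarrow U\to Y_2$, which conditioning on $A$ opens. Hence these vertices must be divided between the two outcomes, and the gates turn such a division into a proper coloring.

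**Theorem 1.** *For every $\mathcal E$ and $j=1,2$, we have $\mathcal J(\mathbb M_{\mathcal E};Y_j)=\{\emptyset,\{A\}\}$. Moreover:*

1. *If $\mathcal E$ has a proper coloring, then $\mathcal J(\mathbb M_{\mathcal E};Y_1,Y_2)$ consists of all four pairs.*
2. *Otherwise it consists of $(\emptyset,\emptyset)$ and $(\{A\},\{A\})$. In this case, no MAG consistent with $\mathbb M_{\mathcal E}$ has $\emptyset$ as an adjustment set for one outcome and $\{A\}$ for the other.*

**Theorem 2.** *Deciding whether $(\mathbf W_1,\mathbf W_2)\in\mathcal J(H;Y_1,Y_2)$ is NP-complete, both for maximal local MAGs $H$ and for PAGs $H$. Under ETH, it cannot be decided in time $2^{o(d)}$. Both lower bounds hold when $\mathbf W_1$ is empty and $\mathbf W_2$ is a singleton, and both apply to every pair test.*

**Remark 1.** The pair $(\emptyset,\{A\})$ prescribes three marks at $A$, namely those in $A\leftrightarrow X$, $A\leftrightarrow Y_1$ and $A\to Y_2$. These marks occur together in a MAG consistent with $\mathbb M_{\mathcal E}$ for *every* $\mathcal E$ (Appendix B.1). Thus the hardness does not come from checking the consistency of this hypothetical background knowledge.

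The lower bound carries over to the values of the effects. In a linear Gaussian model, adjusting for $\mathbf W$ yields the coefficient $\tau(Y,\mathbf W)$ of $X$ in the regression of $Y$ on $\{X\}\cup\mathbf W$.

**Corollary 1.** *Suppose we are given a maximal local MAG $\mathbb M$ and a rational positive definite covariance matrix that satisfies the conditional independences of its MEC. It is coNP-complete to decide whether $\tau(Y_1,\mathbf W_1)>\tau(Y_2,\mathbf W_2)$ for all $(\mathbf W_1,\mathbf W_2)\in\mathcal J(\mathbb M;Y_1,Y_2)$. This holds even when the possible effects by adjustment are $\{2,4\}$ for $Y_1$ and $\{1,3\}$ for $Y_2$.*

The matrix in this reduction is not faithful to the MEC. However, all comparisons between the two outcomes are strict, so the answer is unchanged by a sufficiently small generic perturbation of the model parameters, which restores faithfulness.

With more outcomes, the joint set records the colorings themselves.

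**Corollary 2.** *If $\mathcal E$ has $N$ proper colorings, then $|\mathcal J(\mathbb M_{\mathcal E};Y_1,Y_2,V_1,\dots,V_n)|=2N+2$. Hence, when the outcomes are part of the input, computing the size of the joint set is #P-hard, even if each outcome has only two possible adjustments.*

### 4.3 The Algorithm for Joint Set Determination

We now show that it suffices to enumerate the ancestor sets of the outcomes. Fix $\mathbb M$ and candidate sets $\mathbf T_1,\dots,\mathbf T_k$ with $X,Y_j\in\mathbf T_j$.

Write $U\preceq V$ if $U=V$ or $\mathbb M$ has a possible directed path from $U$ to $V$. Write $U\sqsubseteq V$ if $U\preceq V$ and every $\mathbf T_j$ that contains $V$ also contains $U$. Both relations are transitive. Write $U\approx V$ if $U\sqsubseteq V\sqsubseteq U$, and call the equivalence classes of $\approx$ *cells*.

**Definition 6 (Cell orientation).** Given a linear order on each cell, define a mixed graph $G$ with the adjacencies of $\mathbb M$ as follows. An edge inside a cell points from its earlier end to its later end. On any other edge between $U$ and $V$, the mark at $U$ is a tail if $U\sqsubseteq V$, and an arrowhead otherwise. A vertex $V$ is *good* if

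1. every unshielded collider of $G$ at $V$ is a collider in $\mathbb M$, and
2. for every $j$ with $V\in\mathbf T_j\setminus\{Y_j\}$, the vertex $V$ has a child in $\mathbf T_j$.

Whether $V$ is good depends only on the set of vertices preceding it in its cell. Moreover, $V$ stays good when this set shrinks. The orders can thus be found by removing sinks greedily, an idea due to Dor & Tarsi (1992). Condition 2 is a direct causal clause in the sense of Fang et al. (2022).

> **Algorithm 1: Joint set determination**
>
> **Input:** Maximal local MAG $\mathbb M$, treatment $X$, outcomes $Y_1,\dots,Y_k$.
>
> For each tuple $(\mathbf T_1,\dots,\mathbf T_k)$ with $X,Y_j\in\mathbf T_j$:
>
> 1. Order each cell from last to first. At each step, choose any unplaced vertex that is good when all other unplaced vertices of its cell precede it. If there is none, skip this tuple.
> 2. Build $G$ as in Def. 6.
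> 3. If $G$ is a MAG consistent with $\mathbb M$ in which all outcomes are adjustable, record $(\mathbf W(Y_1,G),\dots,\mathbf W(Y_k,G))$.
>
> **Output:** The set of recorded tuples.

**Theorem 3.** *Alg. 1 returns $\mathcal J(\mathbb M;Y_1,\dots,Y_k)$ in time $2^{kd}d^{O(1)}$. For a PAG, the joint set can be computed in time $2^{(k+1)d}d^{O(1)}$.*

By Thms. 2 and 3, time $2^{O(d)}$ suffices to test a pair of adjustment sets, while time $2^{o(d)}$ does not under ETH.

**Remark 2.** For listing the whole joint set, the factor $k$ in the exponent cannot be dropped. Take a complete graph on $X$, the $k$ outcomes and $d-k-1$ covariates. Let $X\to Y_j$ for all $j$, give each outcome an arbitrary set of covariates as further parents, and make all other edges bi-directed. These MAGs are Markov equivalent, agree at $X$, and give $2^{k(d-k-1)}$ different tuples.

## 5 Conclusion

For one outcome, orientation rules replace an exponential search by a polynomial test. We have shown that a second outcome makes the test NP-hard, even when a single covariate is in question. Under ETH, single-exponential time is then both necessary and sufficient. Separately computed sets of possible effects therefore omit information that is needed to compare the effects, and this information is hard to recover in the worst case.

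Our construction has large cliques, and our results concern only effects identified by covariate adjustment. Sparse graphs and other identification methods remain to be studied.

## A Detailed Preliminary

### A.1 Preliminary about Graphs

A mixed graph is *ancestral* if it has no directed cycle and no directed path between the ends of a bi-directed edge. In such a graph, adjacent vertices satisfy $U\to V$ exactly when $U$ is an ancestor of $V$.

A collider path with non-adjacent ends is *inducing* if every interior vertex is an ancestor of an end. It is a *minimal collider path* if no proper subsequence with the same ends is a collider path. We use the following results.

**(F1)** (Richardson & Spirtes, 2002.) An ancestral graph is a MAG if and only if it has no inducing path. A DAG and the MAG representing it have the same separations and ancestral relations among the observed variables.

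**(F2)** (Zhao et al., 2005.) Two MAGs are Markov equivalent if and only if they have the same adjacencies and the same minimal collider paths. Hence every minimal collider path of a MAG, including every unshielded collider, is a collider path in its PAG.

**(F3)** (Wang et al., 2023a; see Lemma 1 of Wang et al., 2024.) A maximal local MAG $\mathbb M$ has only edges of the forms $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. It is *balanced*: if $U*\!\!\to V\circ\!\!-\!\!*\,R$, then $U*\!\!\to R$, and if moreover $U\to V$, then $U\to R$ or $U\circ\!\!\to R$. Some MAG consistent with $\mathbb M$ turns every edge $\circ\!\!\to$ into $\to$.

**(F4)** The following tasks take polynomial time:

- testing whether a mixed graph is a MAG Markov equivalent to a given MAG (F1; Ali et al., 2009);
- computing the PAG of a MAG, and a MAG from a PAG (Zhang, 2008);
- testing whether given marks at $X$ occur in the MEC, and computing the resulting maximal local MAG (Wang et al., 2023b).

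### A.2 Preliminary about Causal Effect Estimation

**(F5)** In a DAG, let $\mathbf Z$ contain no descendant of $X$. Then $\mathbf Z$ is an adjustment set for $Y$ if and only if it blocks all back-door paths from $X$ to $Y$ (Pearl, 2009; Shpitser et al., 2010). In that case, after adding a new vertex $I$ with the single edge $I\to X$, the set $\mathbf Z\cup\{X\}$ separates $I$ from $Y$ (Pearl, 2009, Sec. 3.3.1).

The *canonical DAG* of a MAG replaces each bi-directed edge by a latent common parent.

**Lemma 1.** *Let $\mathcal M$ be a MAG.*

*(a) If $Y$ is adjustable in $\mathcal M$, then $\mathbf W(Y,\mathcal M)$ is an adjustment set for $Y$ in the canonical DAG.*

*(b) If $\mathbf Z$ contains no descendant of $X$ and is an adjustment set for $Y$ in $\mathcal M$, then it blocks all back-door paths from $X$ to $Y$ in $\mathcal M$.*

*Proof.* (a) Put $\mathbf W=\mathbf W(Y,\mathcal M)$. A back-door path that is open given $\mathbf W$ lies in $\mathrm{Anc}(\{X,Y\}\cup\mathbf W,\mathcal M)=\mathrm{Anc}(Y,\mathcal M)$. Its first vertex after $X$ that is not a collider therefore belongs to $\mathbf W$. This vertex is not $Y$, because $Y$ is a descendant of $X$. So it blocks the path, a contradiction. Paths between observed vertices of the canonical DAG correspond to paths of $\mathcal M$ with the same colliders, and F5 applies.

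(b) Take a DAG represented by $\mathcal M$ in which $\mathbf Z$ is an adjustment set, and add an observed vertex $I\to X$. No path between other vertices passes through $I$, so the MAG of the enlarged DAG contains $\mathcal M$ and $I\to X$. A back-door path of $\mathcal M$ that is open given $\mathbf Z$ would extend to a path from $I$ to $Y$ that is open given $\mathbf Z\cup\{X\}$. This contradicts F1 and F5. ∎

## B Proof

### B.1 Proof of Proposition 1

Assign a height $h$ to each vertex. The height of a core vertex is its level. The vertices $D,E$ of a gate have height $h(O)-\frac12$. Finally, $h(P_j)=1$ and $h(Q_j)=\frac12$. Every directed edge of $\mathcal M_\lambda$ strictly lowers the height, except the edge between $D$ and $E$ in each gate.

Call an arrowhead of $\mathcal M_0$ *fixed* unless it lies on the edge between $D$ and $E$ of a gate. Fixed arrowheads occur in every $\mathcal M_\lambda$. An edge with a fixed arrowhead at $U$ comes from a vertex of height at least $h(U)$.

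*The graph is ancestral.* Heights exclude directed cycles, and also directed paths between core vertices of one level. Every other bi-directed edge joins vertices with different labels. Since $X$ has no parent, a directed path between such vertices would avoid $X$. It would then preserve the label, which is impossible.

*Claim.* Let $p$ be a collider path of $\mathcal M_\lambda$ with non-adjacent ends $S,S'$. Then $p$ has a subsequence $\langle S,U,S'\rangle$ or $\langle S,U,U',S'\rangle$ that is a collider path, whose interior vertices are core vertices, and whose arrowheads at those vertices are fixed.

Core vertices are pairwise adjacent, so we may assume that $S$ is auxiliary. Write $p=\langle S,R_1,R_2,\dots\rangle$, where $R_1$ is a collider. By legality, the anchors and the edges $O\to D$, $O\to E$ remain directed. We distinguish three cases.

- $S=P_j$ is impossible, because $K_j\to P_j$ and $Q_j$ is never a collider.
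- If $S=Q_j$, then $R_1=Y_j$.
- Let $S\in\{D,E\}$ in a gate with owner $O$. Then $R_1\ne O$. So $R_1$ is the input attached to $S$, or a vertex of $\mathbf L_0$, or the other vertex of $\{D,E\}$.

In the last alternative we have $S\to R_1$. By Def. 5, $R_1$ then has the same label as the input attached to it, and so is a parent of that input. Hence $R_2=O$, or else $O\in\mathbf L_2$ and $R_2\in\mathbf L_0$. Either way $R_2$ is adjacent to $S$, so $R_2\neq S'$ and $R_2$ is a collider. This rules out $R_2=O$.

Thus $p$ has an interior core vertex on level $0$ or $1$. Let $\ell$ be the lowest level of its interior core vertices. Let $U$ and $U'$ be the first and last of those on level $\ell$, possibly equal.

There is an edge from $S$ with a fixed arrowhead at $U$. Indeed, if $h(S)=\frac12$, the cases above give $R_1\in\mathbf L_0$, so $U=R_1$. If $h(S)=\frac32$ and $\ell=0$, item 5 of Def. 4 provides the edge. If $h(S)=\frac32$ and $\ell=1$, then $R_1$ is the input attached to $S$, and again $U=R_1$.

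If $S'$ is auxiliary, the same argument gives an edge from $S'$ with a fixed arrowhead at $U'$. If $S'$ is a core vertex, its level is at least $\ell$. Otherwise we would have $S'\in\mathbf L_0$, $\ell=1$ and $h(S)=\frac32$, making $S$ and $S'$ adjacent. So item 1 of Def. 4 provides the edge. Finally, $U\leftrightarrow U'$ in $\mathcal M_0$ if $U\ne U'$. This proves the claim.

*The graph is maximal.* In the claim, $h(S),h(S')\ge\ell$, whereas all proper descendants of $U$ have height below $\ell$. Hence $p$ is not inducing, and F1 applies.

*Markov equivalence.* Let $\lambda,\mu$ be legal, and let $p$ be a minimal collider path of $\mathcal M_\lambda$. By the claim, its interior arrowheads are fixed, so $p$ is a collider path of $\mathcal M_\mu$. Suppose a proper subsequence with the same ends were a collider path of $\mathcal M_\mu$. The claim would then give one with fixed interior arrowheads, contradicting minimality in $\mathcal M_\lambda$. By symmetry and F2, the two graphs are Markov equivalent.

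*Adjustment sets.* Let $Y\in\mathbf L_0\cup\mathbf L_1$, so that $X\to Y$. Every ancestor of $Y$ other than $X$ has label $\lambda(Y)$, and the only edge with an arrowhead at $X$ is $X\leftrightarrow A$. If $\lambda(A)\ne\lambda(Y)$, then $A$ is not an ancestor of $Y$, so $\mathbf W(Y,\mathcal M_\lambda)=\emptyset$. If $\lambda(A)=\lambda(Y)$, then $A\to Y$, and all neighbors of $A$ in $\mathrm{Anc}(Y,\mathcal M_\lambda)\setminus\{X\}$ are children of $A$. Hence $\mathbf W(Y,\mathcal M_\lambda)=\{A\}$. Neither set contains a descendant of $X$. ∎

To verify Remark 1, label $A$ by $2$ and all other vertices by $1$. In the resulting $\mathcal M_\lambda$, replace $A\leftrightarrow Y_2$ by $A\to Y_2$. The graph stays ancestral, since $A$ has no parent and $Y_2$ has no child. The change keeps all fixed arrowheads, creates no collider path, and respects the heights. The arguments for maximality and equivalence therefore apply unchanged.

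### B.2 Proof of Proposition 2

In a gate, the triples $\langle X,O,D\rangle$, $\langle C,D,E\rangle$ and $\langle D,E,C'\rangle$ are unshielded non-colliders in $\mathcal M_0$. By F2 they are non-colliders in $\mathcal M$. Since $X*\!\!\to O$, the first triple gives $O\to D$. The second gives $D\to C$ or $D\to E$. In the latter case, the third gives $E\to C'$.

Likewise, the consecutive triples of $\langle X,K_j,P_j,Q_j,Y_j\rangle$ are unshielded non-colliders. Thus $X*\!\!\to K_j$ implies $K_j\to P_j\to Q_j\to Y_j$. ∎

### B.3 Proof of Theorem 1

*Only two sets occur.* In a MAG $\mathcal M$ consistent with $\mathbb M_{\mathcal E}$, the only edge with an arrowhead at $X$ joins $X$ to $A$. All other neighbors of $A$ are children of $X$. A path as in Def. 1 with at least two edges would therefore put a child of $X$ into $\mathbf W(Y,\mathcal M)$. Hence $\mathbf W(Y,\mathcal M)\subseteq\{A\}$ for every adjustable $Y$.

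By Prop. 1, a constant labeling realizes $(\{A\},\{A\})$. Changing only the label of $A$ realizes $(\emptyset,\emptyset)$. This proves the statement about single outcomes.

*A proper coloring gives both mixed pairs.* Let $\chi$ be proper. Label the $j$-th anchor by $j$, and put $\lambda(V_a)=\chi(a)$ and $\lambda(\bar V_a)=3-\chi(a)$. For $e=(a,b,c)$, put $\lambda(B_e)=\chi(a)$. This agrees with $\lambda(V_a)$. It also agrees with $\lambda(\bar V_b)$ or $\lambda(\bar V_c)$, since $e$ is not monochromatic.

Give the vertices $D,E$ of each gate the label of its owner. Gates not owned by some $B_e$ have inputs with both labels, so $\lambda$ is legal. The label of $A$ is unconstrained. By Prop. 1, its two values realize $(\emptyset,\{A\})$ and $(\{A\},\emptyset)$.

*A mixed pair gives a proper coloring.* Let $\mathcal M$ be consistent with $\mathbb M_{\mathcal E}$. Suppose that, for some $i\in\{1,2\}$, $\emptyset$ is an adjustment set for $Y_i$ and $\{A\}$ is one for $Y_{3-i}$ in $\mathcal M$. By Lemma 1(a), this covers the case where $\mathcal M$ contributes a mixed pair to the joint set. By Lemma 1(b), each set blocks the corresponding back-door paths in $\mathcal M$. Put $\mathbf T_j=\mathrm{Anc}(Y_j,\mathcal M)$.

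If $A\in\mathbf T_i$, then $X\leftarrow\!\!*\,A\to Y_i$ is open given $\emptyset$. So $A\notin\mathbf T_i$. As $X\in\mathbf T_i$, it follows that $X\leftrightarrow A$.

Suppose some $U\in\mathbf L_1\cup\mathbf L_2$ lies in both $\mathbf T_1$ and $\mathbf T_2$. The edge $A\to U$ would put $A$ into $\mathbf T_i$. The edge $U\to A$ would give $X\to U\to A\leftrightarrow X$. Hence $A\leftrightarrow U$. But then
$$X\leftrightarrow A\leftrightarrow U\to Y_{3-i}$$
is open given $\{A\}$, a contradiction. Therefore
$$(\mathbf L_1\cup\mathbf L_2)\cap\mathbf T_1\cap\mathbf T_2=\emptyset. \tag{1}$$

By Prop. 2 and (1), every vertex of $\mathbf L_1$ lies in exactly one of $\mathbf T_1,\mathbf T_2$. Define $\chi(a)=j$ when $V_a\in\mathbf T_j$. Prop. 2 also shows that if both inputs of a gate lie in $\mathbf T_j$, then so does its owner.

If $V_a,\bar V_a\in\mathbf T_j$, then $K_{3-j}\in\mathbf T_j$. Since also $K_{3-j}\in\mathbf T_{3-j}$, this contradicts (1). Thus $\bar V_a\in\mathbf T_{3-\chi(a)}$ for every $a$.

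Finally, suppose $e=(a,b,c)$ is monochromatic with color $j$. Its first gate gives $B_e\in\mathbf T_j$, and its second gives $B_e\in\mathbf T_{3-j}$. This again contradicts (1), so $\chi$ is proper. ∎

### B.4 Proof of Theorem 2

A MAG realizing the pair is a certificate. By F4 and graph search, it can be checked in polynomial time. So the problem is in NP.

Deciding whether $\mathcal E$ has a proper coloring is NP-complete (Lovász, 1973). The standard reduction from 3-SAT has linear size. It introduces one global element $w$, replaces each clause $l_1\vee l_2\vee l_3$ by $\{l_1,l_2,u\}$ and $\{\neg u,l_3,w\}$ with a new variable $u$, and joins each literal to its negation by a hyperedge of size two. By the sparsification lemma, ETH therefore excludes time $2^{o(n+m)}$ (Impagliazzo et al., 2001).

By Thm. 1, $(\emptyset,\{A\})\in\mathcal J(\mathbb M_{\mathcal E};Y_1,Y_2)$ if and only if $\mathcal E$ has a proper coloring. By the same theorem, every pair test accepts this pair exactly in that case. Since $d=O(n+m)$, both lower bounds follow for maximal local MAGs and for pair tests.

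For PAGs, it suffices to show that any MAG $\mathcal M$ consistent with $\mathcal P_{\mathcal E}$ that realizes $(\emptyset,\{A\})$ is consistent with $\mathbb M_{\mathcal E}$. Adjustability gives $X\to Y_1$ and $X\to Y_2$. Since $\mathbf W(Y_2,\mathcal M)=\{A\}$, the path witnessing $A$ is a single edge, so $X\leftarrow\!\!*\,A$.

Let $U\in\mathbf L_1\cup\mathbf L_2$. The edge $U\to X$ would put $U$ into $\mathbf W(Y_1,\mathcal M)$, so $X*\!\!\to U$. Prop. 2 now shows that every such $U$ is an ancestor of some $Y_j$. The edge $X\leftrightarrow U$ would then put $U$ into $\mathbf W(Y_j,\mathcal M)$. Hence $X\to U$, and all marks at $X$ agree with $\mathcal M_0$. ∎

### B.5 Proof of Corollary 1

A MAG whose pair violates the inequality certifies a negative answer, and regression coefficients can be computed exactly in polynomial time. So the problem is in coNP.

For hardness, take a linear Gaussian model on $\mathcal M_0$ in which $X$ and $A$ have variance $1$ and covariance $\frac12$, and
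$$Y_1=2X+4A+\varepsilon_1,\qquad Y_2=X+4A+\varepsilon_2.$$
All other coefficients and error covariances are zero, and all error variances are $1$. The covariance matrix is rational and positive definite, and it satisfies the conditional independences of $\mathcal M_0$.

Adjusting both outcomes for $A$ gives the effects $(2,1)$, and adjusting neither gives $(4,3)$. The pair $(\{A\},\emptyset)$ gives $(2,3)$. By Thm. 1, the first effect always exceeds the second if and only if $\mathcal E$ has no proper coloring. ∎

### B.6 Proof of Corollary 2

Let all $n+2$ outcomes be adjustable in a MAG $\mathcal M$ consistent with $\mathbb M_{\mathcal E}$. By the first step of Appendix B.3, an outcome has the set $\{A\}$ if $A$ is its ancestor, and $\emptyset$ otherwise.

By Prop. 2, each $V_a$ is an ancestor of some $Y_j$. We claim that $\mathbf W(V_a,\mathcal M)=\mathbf W(Y_j,\mathcal M)$. If $A$ is an ancestor of $V_a$, it is an ancestor of $Y_j$. Conversely, suppose $A$ is an ancestor of $Y_j$ but not of $V_a$. Since $X\to V_a$, we get $X\leftrightarrow A\leftrightarrow V_a$. This puts $V_a$ into $\mathbf W(Y_j,\mathcal M)$, contradicting adjustability.

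Hence each of the pairs $(\emptyset,\emptyset)$ and $(\{A\},\{A\})$ has at most one extension to all the outcomes. By Appendix B.3, every extension of a mixed pair is determined by a proper coloring. The labelings given there realize all these tuples by Prop. 1, and different colorings give different extensions. The total is $2+2N$. Computing $N$ is #P-hard, because the not-all-equal relation is not affine (Creignou & Hermann, 1996). ∎

### B.7 Proof of Theorem 3

We first collect some properties of $\preceq$. Parts (a) and (b) are familiar for PAGs, and we include proofs for maximal local MAGs.

**Lemma 2.** *Let $\mathbb M$ be a maximal local MAG, and let $\mathcal M$ be consistent with it.*

*(a) An edge of $\mathbb M$ between $U$ and $V$ has an arrowhead at $U$ if and only if $U\not\preceq V$.*

*(b) If a shortest possible directed path from $U$ to $V$ in $\mathbb M$ starts with an edge that is directed out of $U$ in $\mathcal M$, then the whole path is directed in $\mathcal M$.*

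*(c) $\mathrm{De}(X,\mathcal M)=\{V:X\preceq V\}$.*

*(d) Every collider path of $\mathbb M$ with non-adjacent ends $S,S'$ has an interior vertex $R$ with $R\not\preceq S$ and $R\not\preceq S'$.*

*Proof.* (a) An edge without an arrowhead at $U$ is itself a possible directed path. For the converse, choose a shortest possible directed path $\langle U_0,\dots,U_r\rangle$ with $U_r*\!\!\to U_0$. Necessarily $r\ge2$. The path is not directed, since $\mathcal M$ is ancestral. Let $U_i\circ\!\!-\!\!*\,U_{i+1}$ be its first edge that is not directed. If $i=0$, balance gives $U_r*\!\!\to U_1$, and we can drop $U_0$. If $i>0$, balance allows us to skip $U_i$. Both cases contradict the choice of the path.

(b) By (a), a chord would give a shorter possible directed path. So all consecutive triples are unshielded. They are not colliders in $\mathbb M$, and hence not in $\mathcal M$ by F2. The direction of the first edge thus propagates along the path.

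(c) There is no circle at $X$, so (b) applies to every shortest possible directed path from $X$. The reverse inclusion is immediate.

(d) Let $\delta(R)$ be the length of a shortest possible directed path from $R$ to $\{S,S'\}$. Among counterexamples with ends $S,S'$, choose a shortest one, $p$. Subject to this, minimize the sum of $\delta$ over its interior. Let $R$ be an interior vertex, and let $R'$ follow $R$ on a path realizing $\delta(R)$.

Suppose $R\circ\!\!-\!\!\circ R'$. By balance, each neighbor $U$ of $R$ on $p$ satisfies $U*\!\!\to R'$. If $U$ is interior, then $U\not\preceq R$ by (a). As $R'\preceq R$, we get $U\not\preceq R'$, and so $U\leftrightarrow R'$. If $R'$ lies on $p$, one of these edges gives a shorter counterexample. Otherwise, replacing $R$ by $R'$ lowers the sum of $\delta$. Both are impossible.

Thus $R\to R'$ or $R\circ\!\!\to R'$ for every interior $R$. Consider the MAG from F3 that turns all edges $\circ\!\!\to$ into $\to$. By (b), every interior vertex of $p$ is an ancestor of $S$ or $S'$ in that MAG. So $p$ is inducing, contradicting F1. ∎

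*Proof of Thm. 3.* Step 3 records only members of the joint set. Conversely, let all outcomes be adjustable in a MAG $\mathcal M$ consistent with $\mathbb M$. Consider the iteration with $\mathbf T_j=\mathrm{Anc}(Y_j,\mathcal M)$. We show that it records the tuple of $\mathcal M$.

Call an arrowhead at $U$, on an edge to $V$, *forced* if $U\not\sqsubseteq V$. An edge $U\to V$ of $\mathcal M$ satisfies $U\sqsubseteq V$. Hence every forced arrowhead occurs in $\mathcal M$.

*Step 1 succeeds.* Order the cells by a topological order of $\mathcal M$. The resulting graph keeps every directed edge of $\mathcal M$, so all its arrowheads occur in $\mathcal M$. Every vertex is then good, by F2 and the choice of the $\mathbf T_j$. At any stage of Step 1, consider the unplaced vertex of the cell that comes last in this topological order. It is a valid choice, because its set of predecessors can only have shrunk. So Step 1 never gets stuck. Let $G$ be the graph that the algorithm actually builds.

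*$G$ is ancestral and agrees with $\mathbb M$.* Write $U<V$ if $U\sqsubseteq V$ and $U\not\approx V$, or if $U$ precedes $V$ in a common cell. This is a strict partial order, and adjacent vertices satisfy $U\to V$ in $G$ exactly when $U<V$. So $G$ is ancestral. Its bi-directed edges are exactly the edges whose ends are incomparable under $\sqsubseteq$, and both their arrowheads are forced.

By Lemma 2(a), every arrowhead of $\mathbb M$ is forced, and so occurs in $G$. If $U\to V$ in $\mathbb M$, then $U\sqsubseteq V$ because the edge occurs in $\mathcal M$, and $V\not\preceq U$. Hence $U\to V$ in $G$.

We will use the following observation:

$(\star)$ If $U\to V\leftarrow\!\!*\,R$ in $G$ and $U\approx V$, then $U$ and $R$ are adjacent. If moreover $V\leftrightarrow R$, then $U\leftrightarrow R$.

Indeed, the triple is not a collider in $\mathbb M$, because $V\preceq U$. As $V$ is good, the triple is shielded. If $R$ is incomparable with $V$, it is also incomparable with $U$.

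*$G$ and $\mathcal M$ have the same minimal collider paths.* Let $p=\langle R_0,\dots,R_r\rangle$ be a minimal collider path of $G$. Edges between interior vertices are bi-directed, so their arrowheads are forced. Suppose the arrowhead at $R_1$ on the first edge is not forced. Then $R_0\approx R_1$. By $(\star)$, $R_0$ is adjacent to $R_2$, so $r\ge3$. Now $R_1\leftrightarrow R_2$, and $(\star)$ gives $R_0\leftrightarrow R_2$, contradicting minimality. The last edge is symmetric.

Hence $p$ is a collider path of $\mathcal M$. Take a subsequence with the same ends that is a minimal collider path of $\mathcal M$. By F2 it is a collider path of $\mathbb M$, and hence of $G$. So it equals $p$.

Conversely, a minimal collider path of $\mathcal M$ is a collider path of $G$ by F2. Take a subsequence with the same ends that is minimal in $G$. We have just shown that this is a collider path of $\mathcal M$, so it is the whole path.

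*$G$ is a MAG consistent with $\mathbb M$.* An inducing path of $G$ would contain a minimal collider path that is still inducing. This would be a collider path of $\mathbb M$ in which every interior vertex is $\preceq$ an end, contradicting Lemma 2(d). By F1 and F2, $G$ is a MAG Markov equivalent to $\mathcal M$.

*$G$ gives the same tuple.* Each $\mathbf T_j$ is closed under taking parents in $G$, and every vertex of $\mathbf T_j\setminus\{Y_j\}$ has a child in $\mathbf T_j$. Hence $\mathrm{Anc}(Y_j,G)=\mathbf T_j$.

Let $V\in\mathbf W(Y_j,G)$, and take a shortest path witnessing this in Def. 1. If it is a single edge, it is also a witness in $\mathcal M$, since the marks at $X$ agree. Otherwise, all its edges except possibly the last are bi-directed. The arrowhead at the interior end of the last edge is forced as well, since otherwise $(\star)$ would shorten the path. Thus the path is a witness in $\mathcal M$, and $V\in\mathbf W(Y_j,\mathcal M)$.

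Conversely, let $V\in\mathbf W(Y_j,\mathcal M)$, with witness $p$. All vertices of $p$ other than $X$ lie in $\mathbf W(Y_j,\mathcal M)$, so none is a descendant of $X$. Every edge between $X$ and one of them therefore has an arrowhead at $X$, in both $\mathcal M$ and $G$. If $V$ is adjacent to $X$, that edge is a witness in $G$. Otherwise, a minimal collider subsequence of $p$ is one.

So $\mathbf W(Y_j,G)=\mathbf W(Y_j,\mathcal M)$ for all $j$. By Lemma 2(c), $X$ has the same descendants in both graphs. All outcomes are thus adjustable in $G$, and the tuple is recorded.

*Running time.* There are at most $2^{kd}$ iterations, each polynomial by F4. For a PAG, we run Alg. 1 on each of its at most $2^d$ maximal local MAGs and take the union of the outputs. ∎
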